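\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Randomized G-Allocation in Graphical Bilinear Bandits\\ without Matrix Concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of \citet{rizk2021} for graphical bilinear bandits, which states that independent sampling at the nodes of a graph produces a nearly G-optimal design on its edges. The original proof combines two matrix concentration inequalities with a perturbation bound for the inverse and a pseudo-inverse estimate. Ours computes one variance and applies the scalar bounded differences inequality once. It gives the same constants after the same number of rounds, and shows that the $o(1/\sqrt t)$ remainder in the theorem can be deleted. It also shows that, for every graph, the variance parameter of the theorem is of the order of the sum of the squared degrees.
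\end{abstract}

\section{Introduction}

When antennas share a network or turbines share a wind farm, the quality of one agent's setting depends on the settings of its neighbors. The \emph{graphical bilinear bandit} of \citet{rizk2021} models this with a graph $\mathcal G=(V,E)$ and an unknown matrix $\mathbf M_\star\in\mathbb R^{d\times d}$. In every round, the learner
\begin{enumerate}
\item assigns to each node $i$ a \emph{node-arm} $x^{(i)}$ from a finite set $\cX\subset\mathbb R^d$,
\item receives from each edge $(i,j)$ a noisy value of $x^{(i)\top}\mathbf M_\star x^{(j)}$.
\end{enumerate}
Each observation is linear in the \emph{edge-arm} $\vect(x^{(i)}x^{(j)\top})$, so estimating $\mathbf M_\star$ is a problem of experimental design. The difficulty is that edges with a common node cannot be given unrelated edge-arms.

\citet{rizk2021} draw the node-arms independently from a G-optimal distribution on $\cX$. Their main result, Theorem~5.2, says that after $t$ rounds the design on the edges is optimal up to an explicit relative error of order $1/\sqrt t$. Both their sample complexity bound and their comparison of graphs rest on this theorem.

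Their proof treats the $t$ rounds as independent random matrices. We work instead with the individual node-arms. In suitable coordinates every sampled edge-arm has squared length $d^2$, so changing one node-arm moves the smallest eigenvalue of the design matrix by at most $2d^2$ times the degree of the node. A scalar inequality then concentrates this eigenvalue around its mean, and a variance computation does the rest.

Section~\ref{sec:conv} states the theorem, and Section~\ref{sec:graph} describes the role of the graph. The complete proof is in Appendix~\ref{app:main}. It relies on the two classical results recalled in Section~\ref{sec:prelim}, and on no result of \citet{rizk2021}.

\section{Related Work}

\textbf{Graphical bilinear bandits.} The only earlier proof of the theorem that we know is in Appendix~C of \citet{rizk2021}, which adapts the analysis of independent samples in \citet{rizk2019}. For the design matrix $\mathbf A_t$, it writes
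\[
\mathbf A_t^{-1}-(\E\mathbf A_t)^{-1}=\mathbf A_t^{-1}(\E\mathbf A_t-\mathbf A_t)(\E\mathbf A_t)^{-1}
\]
and bounds the three factors separately. The first needs the matrix Chernoff inequality and the second the matrix Bernstein inequality, both derived in \citet{tropp2015} from Lieb's concavity theorem. The third needs a lemma on the pseudo-inverse of the matrix of edge-arms. A union bound and an expansion in $t$ conclude. None of these steps appears in our proof. The later paper of \citet{rizk2022} concerns regret minimization.

\textbf{Optimal designs.} G-allocation was brought to best arm identification by \citet{soare2014}. The optimality of product designs in product models goes back to \citet{hoel1965}, and is Theorem~5.1 of \citet{rizk2021} in the present setting. \citet[Proposition~2]{taupin2022} also analyze sampling from a G-optimal design. They use matrix concentration, and their samples are independent.

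\textbf{Second moments and bounded differences.} Our tools are standard. Normalizing a covariance to the identity is customary, see for instance \citet{rudelson1999}. \citet{shawe2003} control empirical moments by a variance computation followed by McDiarmid's inequality. A sum over the edges of a graph is an incomplete U-statistic \citep{blom1976}, and we compute its variance with the decomposition of \citet{hoeffding1948}. What we add is the observation that the variance parameter of \citet{rizk2021} dominates the sum of the squared degrees. This is why a Bernstein-type inequality is unnecessary.

\section{Preliminaries and Notations}
\label{sec:prelim}

The graph has nodes $1,\dots,n$ and $m>0$ directed edges. Each edge joins two distinct nodes, and $E$ contains the reverse of each of its edges. Let $k_i$ be the number of neighbors of $i$, and put $q=\sum_i k_i^2$. Since $\sum_i k_i=m$ and $k_i\le m/2$,
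\begin{equation}
m\le q\le m^2/2. \label{eq:q}
\end{equation}

The set $\cX$ has $K$ elements and spans $\mathbb R^d$. As $\vect(xx'^\top)=x'\otimes x$, the edge-arms form the set $\cZ=\{x\otimes x' : x,x'\in\cX\}$, which spans $\mathbb R^{d^2}$. For matrices, $\|\cdot\|$ is the spectral norm, while $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ are the Frobenius inner product and norm. Define
\[
L=\max_{z\in\cZ}\|z\|^2,\qquad
\mathbf C=\frac1{K^2}\sum_{z\in\cZ}zz^\top,\qquad
\nu=\lambda_{\min}(\mathbf C)>0 .
\]
For a positive semi-definite matrix $\mathbf A$, the G-criterion is $f_\cZ(\mathbf A)=\max_{z\in\cZ}z^\top\mathbf A^{-1}z$, with value $+\infty$ if $\mathbf A$ is singular. We define $f_\cX$ in the same way. For a distribution $\mu$ on $\cX$, let $\mathbf S(\mu)=\sum_x\mu_xxx^\top$.

\begin{prop}[\citealp{kiefer1960}]
\label{prop:kw}
A distribution $\mu$ on $\cX$ minimizes $f_\cX(\mathbf S(\mu))$ if and only if it maximizes $\det\mathbf S(\mu)$. The minimum equals $d$.
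\end{prop}

\begin{prop}[\citealp{mcdiarmid1989}]
\label{prop:mcd}
Let $F$ be a real function of finitely many independent random variables. Suppose that changing the $r$-th variable alone changes $F$ by at most $c_r$. For $0<\delta\le1$, with probability at least $1-\delta$,
\[
F\ge\E F-\sqrt{\tfrac12\log(1/\delta)\textstyle\sum_r c_r^2}.
\]
\end{prop}

\section{Convergence Analysis}
\label{sec:conv}

Fix a minimizer $\mu^\star$ of $f_\cX(\mathbf S(\mu))$. The randomized G-allocation draws the arms $X_s^{(i)}$ from $\mu^\star$, independently over the rounds $s$ and the nodes $i$. Because $E$ is symmetric, the sum of $zz^\top$ over the edge-arms of the first $t$ rounds is
\[
\mathbf A_t=\sum_{s=1}^t\sum_{(i,j)\in E}X_s^{(i)}X_s^{(i)\top}\otimes X_s^{(j)}X_s^{(j)\top}.
\]
The benchmark $\mathbf A_t^\star$ minimizes $f_\cZ$ among all matrices $\sum_{r=1}^{mt}z_rz_r^\top$ with $z_r\in\cZ$, whether or not the graph can realize them. The variance parameter is
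\[
v=\big\|\E[(\mathbf A_1-\E\mathbf A_1)^2]\big\| .
\]

\begin{theorem}
\label{thm:main}
Let $0<\delta\le1$ and $t_0=2Ld^2\log(2d^2/\delta)/\nu$. For each $t\ge t_0$, with probability at least $1-\delta$,
\[
f_\cZ(\mathbf A_t)\le(1+\alpha)\frac{d^2}{mt}\le(1+\alpha)f_\cZ(\mathbf A_t^\star),
\qquad\text{where}\quad
\alpha=\frac{Ld^2}{m\nu^2}\sqrt{\frac{2v}{t}\log\frac{2d^2}{\delta}} .
\]
\end{theorem}

This is Theorem~5.2 of \citet{rizk2021}, except that their $\alpha$ has an additional term $o(1/\sqrt t)$. The quantity $d^2/(mt)$ is the optimum of the relaxed design problem, so the version in their appendix is covered too. Their algorithm also adds $\mathbf I$ to $\mathbf A_t$, which can only decrease $f_\cZ$ and leaves $v$ unchanged.

\paragraph{Sketch of proof.} Normalize the design matrix to have mean $mt\,\mathbf I$. A variance identity and Proposition~\ref{prop:mcd} show that its smallest eigenvalue is at least $(1-\varepsilon)mt$ with probability at least $1-\delta$, where
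\begin{equation}
\varepsilon=\frac{d^2}{m}\sqrt{\frac{5q}{2t}\log\frac{2d^2}{\delta}} . \label{eq:eps}
\end{equation}
The relative error is then at most $\varepsilon/(1-\varepsilon)$. The same identity, without the normalization, gives $v\ge2(d-1)\nu^2q$. For $d\ge2$ and $t\ge t_0$, substitution yields $\varepsilon\le4/5$ and $5\varepsilon\le\alpha$. Appendix~\ref{app:main} gives every step.

\section{Influence of the Degrees on $v$}
\label{sec:graph}

\citet{rizk2021} bound $v$ from above for four families of graphs. The variance identity determines its order for all graphs, as shown in Appendix~\ref{app:v}.

\begin{prop}
\label{prop:v}
For every graph, $\;2(d-1)\nu^2q\le v\le2L^2q$.
\end{prop}

Their four bounds therefore have the right order in $m$ (Table~\ref{tab}). The proof of Theorem~\ref{thm:main} also gives a guarantee that involves none of $v$, $L$ and $\nu$: whenever the quantity \eqref{eq:eps} is less than $1$, the relative error is at most $\varepsilon/(1-\varepsilon)$ with probability at least $1-\delta$.

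\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Graph & $q$ & $v$ & $\alpha$\\
\midrule
Star & $m^2/4+m/2$ & $\Theta(m^2)$ & $\Theta(t^{-1/2})$\\
Complete & $m(n-1)$ & $\Theta(m^{3/2})$ & $\Theta(m^{-1/4}t^{-1/2})$\\
Circle & $2m$ & $\Theta(m)$ & $\Theta((mt)^{-1/2})$\\
Matching & $m$ & $\Theta(m)$ & $\Theta((mt)^{-1/2})$\\
\bottomrule
\end{tabular}
\caption{Orders of $v$ and $\alpha$ for fixed $\cX$ and $\delta$, with $d\ge2$.}
\label{tab}
\end{table}

\section{Conclusion}

The convergence theorem for randomized G-allocation follows from one variance identity and one scalar tail bound, and it holds with no remainder term. The graph enters the argument only through $m$ and $q$. We have not tried to optimize the dependence of \eqref{eq:eps} on $d$.

\begin{thebibliography}{99}

\bibitem[Blom(1976)]{blom1976}
Blom, G. (1976). Some properties of incomplete U-statistics. \emph{Biometrika}, 63(3):573--580.

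\bibitem[Hoeffding(1948)]{hoeffding1948}
Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics}, 19(3):293--325.

\bibitem[Hoel(1965)]{hoel1965}
Hoel, P.~G. (1965). Minimax designs in two dimensional regression. \emph{Annals of Mathematical Statistics}, 36(4):1097--1106.

\bibitem[Kiefer and Wolfowitz(1960)]{kiefer1960}
Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. \emph{Canadian Journal of Mathematics}, 12:363--366.

\bibitem[McDiarmid(1989)]{mcdiarmid1989}
McDiarmid, C. (1989). On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press.

\bibitem[Rizk et~al.(2019)]{rizk2019}
Rizk, G., Colin, I., Thomas, A., and Draief, M. (2019). Refined bounds for randomized experimental design. \emph{NeurIPS Workshop on Machine Learning with Guarantees}. arXiv:2012.15726.

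\bibitem[Rizk et~al.(2021)]{rizk2021}
Rizk, G., Thomas, A., Colin, I., Laraki, R., and Chevaleyre, Y. (2021). Best arm identification in graphical bilinear bandits. In \emph{International Conference on Machine Learning}, PMLR 139:9010--9019. arXiv:2012.07641.

\bibitem[Rizk et~al.(2022)]{rizk2022}
Rizk, G., Colin, I., Thomas, A., Laraki, R., and Chevaleyre, Y. (2022). An $\alpha$-no-regret algorithm for graphical bilinear bandits. In \emph{Advances in Neural Information Processing Systems}. arXiv:2206.00466.

\bibitem[Rudelson(1999)]{rudelson1999}
Rudelson, M. (1999). Random vectors in the isotropic position. \emph{Journal of Functional Analysis}, 164(1):60--72.

\bibitem[Shawe-Taylor and Cristianini(2003)]{shawe2003}
Shawe-Taylor, J. and Cristianini, N. (2003). Estimating the moments of a random vector with applications. In \emph{Proceedings of the GRETSI Conference}.

\bibitem[Soare et~al.(2014)]{soare2014}
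Soare, M., Lazaric, A., and Munos, R. (2014). Best-arm identification in linear bandits. In \emph{Advances in Neural Information Processing Systems}, pages 828--836.

\bibitem[Taupin et~al.(2022)]{taupin2022}
Taupin, J., Jedra, Y., and Prouti\`ere, A. (2022). Best policy identification in linear MDPs. arXiv:2208.05633.

\bibitem[Tropp(2015)]{tropp2015}
Tropp, J.~A. (2015). An introduction to matrix concentration inequalities. \emph{Foundations and Trends in Machine Learning}, 8(1--2):1--230.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We start with the variance identity.

\begin{lemma}
\label{lem:var}
Let $\mathbf Y_1,\dots,\mathbf Y_n$ be i.i.d.\ bounded random matrices with mean $\mathbf R$. Put $\mathbf U_i=\mathbf Y_i-\mathbf R$ and $w=\E\|\mathbf U_1\|_F^2$. Then $\mathbf B=\sum_{(i,j)\in E}\mathbf Y_i\otimes\mathbf Y_j$ has mean $m\,\mathbf R\otimes\mathbf R$, and
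\[
\E\|\mathbf B-\E\mathbf B\|_F^2
=2q\big(\|\mathbf R\|_F^2\,w+\E\langle\mathbf R,\mathbf U_1\rangle^2\big)
+m\big(w^2+\E\langle\mathbf U_1,\mathbf U_2\rangle^2\big).
\]
\end{lemma}

\begin{proof}
Expanding the products gives
\[
\mathbf B-m\,\mathbf R\otimes\mathbf R
=\sum_i k_i(\mathbf U_i\otimes\mathbf R+\mathbf R\otimes\mathbf U_i)
+\sum_{(i,j)\in E,\ i<j}(\mathbf U_i\otimes\mathbf U_j+\mathbf U_j\otimes\mathbf U_i).
\]
All $n+m/2$ summands are centered. For any two of them, some $\mathbf U_i$ occurs linearly in one and not at all in the other, so their inner product has mean zero. Their expected squared norms therefore add up. Each is computed from $\|\mathbf P\otimes\mathbf Q+\mathbf Q\otimes\mathbf P\|_F^2=2\|\mathbf P\|_F^2\|\mathbf Q\|_F^2+2\langle\mathbf P,\mathbf Q\rangle^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\mathbf S=\mathbf S(\mu^\star)$, $\Sigma=\mathbf S\otimes\mathbf S$ and $\ell=\log(2d^2/\delta)$.

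\medskip\noindent\textbf{Step 1: normalization.}
If $\mathbf A=\sum_{r=1}^{mt}z_rz_r^\top$ is invertible, then $\sum_rz_r^\top\mathbf A^{-1}z_r=\tr(\mathbf A^{-1}\mathbf A)=d^2$. Hence $f_\cZ(\mathbf A_t^\star)\ge d^2/(mt)$, which is the second inequality of the theorem.

By Proposition~\ref{prop:kw}, $\|\mathbf S^{-1/2}x\|^2\le d$ for all $x\in\cX$, and so $\|\Sigma^{-1/2}z\|^2\le d^2$ for all $z\in\cZ$. Setting $\mathbf W_t=\Sigma^{-1/2}\mathbf A_t\Sigma^{-1/2}$, we obtain
\begin{equation}
f_\cZ(\mathbf A_t)\le d^2/\lambda_{\min}(\mathbf W_t). \label{eq:reduce}
\end{equation}
The matrix $\mathbf W_t$ is given by the formula for $\mathbf A_t$ with each node-arm $X$ replaced by $y=\mathbf S^{-1/2}X$. We have $\E yy^\top=\mathbf I$. Thus $\|y\|^2$ has mean $d$ and is at most $d$, so it equals $d$ almost surely. If $d=1$, then $\mathbf W_t=mt$ and \eqref{eq:reduce} proves the theorem. From now on, $d\ge2$.

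\medskip\noindent\textbf{Step 2: the smallest eigenvalue.}
Apply Lemma~\ref{lem:var} to the matrices $yy^\top$. Here $\mathbf R=\mathbf I$, $w=d^2-d$ and $\langle\mathbf I,\mathbf U_1\rangle=0$. Also $\E\langle\mathbf U_1,\mathbf U_2\rangle^2\le w^2$ by Cauchy--Schwarz. Since the rounds are independent and $m\le q$,
\[
\E\|\mathbf W_t-mt\,\mathbf I\|_F^2\le2tq\,w(d+w)=2tq\,d^4(1-1/d).
\]
As $\lambda_{\min}(\mathbf W_t)\ge mt-\|\mathbf W_t-mt\,\mathbf I\|_F$, it follows that
\[
\E\lambda_{\min}(\mathbf W_t)\ge mt-d^2\sqrt{2tq}\,\sqrt{1-1/d}.
\]

The arm $X_s^{(i)}$ occurs in $2k_i$ terms of $\mathbf W_t$. Their sum always lies between $\mathbf 0$ and $2k_id^2\,\mathbf I$ in the semi-definite order, so changing this arm changes $\lambda_{\min}(\mathbf W_t)$ by at most $2k_id^2$. The squares of these $nt$ bounds add up to $4d^4tq$. By Proposition~\ref{prop:mcd}, with probability at least $1-\delta$,
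\[
\lambda_{\min}(\mathbf W_t)\ge mt-d^2\sqrt{2tq}\,\Big(\sqrt{1-1/d}+\sqrt{\log(1/\delta)}\Big).
\]
The inequality $\log u\ge1-1/u$ gives $\log(2d^2)=\log8+2\log(d/2)\ge4(1-1/d)$. So the bracket is at most $\frac12\sqrt{\log(2d^2)}+\sqrt{\log(1/\delta)}$, which is at most $\sqrt{5\ell/4}$ by Cauchy--Schwarz. With $\varepsilon$ as in \eqref{eq:eps}, this says that
\begin{equation}
\lambda_{\min}(\mathbf W_t)\ge(1-\varepsilon)mt\quad\text{with probability at least }1-\delta. \label{eq:eig}
\end{equation}

\medskip\noindent\textbf{Step 3: a lower bound on $v$.}
Let $\bar{\mathbf S}=\frac1K\sum_{x\in\cX}xx^\top$. Then $\bar{\mathbf S}\otimes\bar{\mathbf S}\succeq\mathbf C$, with equality if edge-arms are counted with multiplicity. Since $\mu^\star$ maximizes the determinant,
\[
(\det\mathbf S)^{2/d}\ge(\det\bar{\mathbf S})^{2/d}\ge\lambda_{\min}(\bar{\mathbf S})^2\ge\nu .
\]
Now apply Lemma~\ref{lem:var} to the matrices $XX^\top$, so that $\mathbf B=\mathbf A_1$, $\mathbf R=\mathbf S$ and $w=\E\|X\|^4-\|\mathbf S\|_F^2$. Let $\sigma_1,\dots,\sigma_d$ be the eigenvalues of $\mathbf S$. Jensen's inequality and the inequality of arithmetic and geometric means give
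\[
\|\mathbf S\|_F^2=\sum_a\sigma_a^2\ge d\nu,
\qquad
w\ge(\tr\mathbf S)^2-\|\mathbf S\|_F^2=\sum_{a\ne b}\sigma_a\sigma_b\ge d(d-1)\nu .
\]
The matrix $\E[(\mathbf A_1-\E\mathbf A_1)^2]$ has size $d^2$, norm $v$ and trace $\E\|\mathbf A_1-\E\mathbf A_1\|_F^2$. Keeping only the first term in the lemma,
\begin{equation}
v\ge\frac{2q\,\|\mathbf S\|_F^2\,w}{d^2}\ge2(d-1)\nu^2q. \label{eq:v}
\end{equation}

\medskip\noindent\textbf{Step 4: substitution.}
We have $L\ge\tr\mathbf C\ge d^2\nu$, and therefore $t\ge t_0\ge2d^4\ell$. Using \eqref{eq:q} on the left, and \eqref{eq:v} with $d\ge2$ on the right,
\[
\varepsilon^2=\frac{5d^4q\ell}{2m^2t}\le\frac58<\Big(\frac45\Big)^2,
\qquad
\frac{\alpha^2}{\varepsilon^2}=\frac{4L^2v}{5\nu^4q}\ge\frac85\,d^4(d-1)>25 .
\]
Hence $1/(1-\varepsilon)\le1+5\varepsilon\le1+\alpha$. Together with \eqref{eq:reduce} and \eqref{eq:eig}, this proves the theorem.
\end{proof}

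\section{Proof of Proposition~\ref{prop:v}}
\label{app:v}

\begin{proof}
The lower bound is trivial for $d=1$ and is \eqref{eq:v} otherwise. For the upper bound, take $w$ as in Step~3. Lemma~\ref{lem:var}, Cauchy--Schwarz and $m\le q$ give
\[
v\le\E\|\mathbf A_1-\E\mathbf A_1\|_F^2
\le4q\|\mathbf S\|_F^2\,w+2qw^2
\le2q\big(\|\mathbf S\|_F^2+w\big)^2
=2q\big(\E\|X\|^4\big)^2 .
\]
Finally, $\|x\|^4=\|x\otimes x\|^2\le L$ for every $x\in\cX$.
\end{proof}

\end{document}
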